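\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tolerance Is Not Sufficient for Stability:\\
Equilibrium Existence in Single-Peaked Swap Schelling Games\\ Is NP-Hard for Every Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Single-Peaked Swap Schelling Game, agents of two types fill the nodes of a graph. Each agent wants a fraction $\Lambda$ of her neighborhood to be of her own type, and two agents exchange their locations if both gain. Equilibria can fail to exist for $\Lambda>\frac12$. For tolerant agents, i.e., for $\Lambda\le\frac12$, they are known to exist on almost regular graphs, and Bil\`o, Bil\`o, Lenzner and Molitor asked whether they exist on all graphs.

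We answer this question negatively for every $\Lambda\in(0,\frac12]$. More strongly, we prove that for every fixed peak $\Lambda\in(0,1)$ it is NP-hard to decide whether a game on a connected graph has an equilibrium. No stubborn agents are used. This settles the swap part of a conjecture of Friedrich, Lenzner, Molitor and Seifert. For $\Lambda\neq\frac12$ the problem is also W[1]-hard in the number of minority agents, and the hardness extends to approximate equilibria with some constant factor larger than one. The peak $\Lambda=\frac12$ needs a different argument. There we prove hardness even for equally many agents of both types, by means of a graph that forces every equilibrium to be a locally maximum cut at the low-degree nodes of the entire instance.
\end{abstract}

\section{Introduction}

Schelling's model~\cite{Schelling71} explains how residential segregation can arise from individual decisions. Its game-theoretic versions~\cite{CLM18,E19,A21} place strategic agents on a graph and study the states in which nobody wants to relocate. Most of them assume that an agent never dislikes additional neighbors of her own type. Motivated by surveys in which people favor mixed neighborhoods, Bil\`o et al.~\cite{BBLM22} replaced this assumption by a single-peaked utility function, in a game where agents swap locations. Friedrich et al.~\cite{FLMS23} then studied the version in which agents jump to empty nodes.

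For the swap game, Bil\`o et al.\ found a sharp change at the peak $\Lambda=\frac12$. Above it, already a ring with six nodes can lack an equilibrium. At or below it, where agents are called \emph{tolerant}, they obtained several existence theorems and no counterexample, and they singled out existence on arbitrary graphs as a fundamental question. Friedrich et al.\ conjectured that deciding equilibrium existence is NP-hard for every peak, in the jump game as well as in the swap game. For swaps and $\Lambda\le\frac12$, this conjecture predicted hardness for a problem with no known negative instance.

We construct such instances for all peaks, and we prove the conjecture for the swap game.

\paragraph{Model.}
We use the model of~\cite{BBLM22}. A \emph{Single-Peaked Swap Schelling Game} $(G,b,\Lambda)$ consists of a simple connected graph $G=(V,E)$ with $n$ nodes, an integer $1\le b\le n/2$ and a peak $\Lambda\in(0,1)$. There are $b$ blue and $n-b$ red agents, one on each node. The game is \emph{balanced} if $b=n/2$. Agents of the same color are interchangeable, so we identify a strategy profile with a coloring $\sigma\colon V\to\{+1,-1\}$ with $b$ blue nodes, where $+1$ stands for red. For $X\subseteq V$ let $\sigma(X)=\sum_{v\in X}\sigma(v)$.

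Let $N[v]$ be the closed neighborhood of $v$ and let $d(v)=|N[v]|$, which is the degree of $v$ plus one. A \emph{leaf} is a node with $d(v)=2$. Let $f(v)$ be the fraction of nodes in $N[v]$ that have the color of $v$. The agent on $v$ has utility $p(f(v))$. Here $p$ is any function that is strictly increasing on $[0,\Lambda]$, has $p(0)=0$ and $p(\Lambda)=1$, and satisfies
\[
p(x)=p\Big(\tfrac{\Lambda(1-x)}{1-\Lambda}\Big)\qquad\text{for } x\in[\Lambda,1].
\]
Thus $p$ is strictly decreasing on $[\Lambda,1]$, positive on $(0,1)$, and $p(1)=0$.

Two nodes of different colors have a \emph{profitable swap} if both agents strictly gain by exchanging their locations. A strategy profile without profitable swaps is a \emph{swap equilibrium} (SE). Whether a profile is an SE depends on $p$ only through $\Lambda$. For $\gamma\ge1$, a profile is a \emph{$\gamma$-approximate SE} if no swap gives both agents more than $\gamma$ times their current utility.

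It is convenient to work with the \emph{surplus}
\[
s(v)=\sigma(v)\,\sigma(N[v]),\qquad\text{so that}\qquad f(v)=\frac12+\frac{s(v)}{2d(v)}.
\]
The surplus has the parity of $d(v)$ and lies between $2-d(v)$ and $d(v)$. We call $v$ \emph{segregated} if $s(v)=d(v)$, and \emph{lonely} if $s(v)=2-d(v)$, i.e., if no neighbor has its color. We call $v$ \emph{crowded} if $s(v)\ge2$, i.e., if more than half of its neighbors have its color. A leaf is segregated if and only if its surplus is $2$.

If the agents on nodes $u,v$ of different colors swap, then the agent arriving at $v$ obtains the fraction
\begin{equation}\label{eq:swap}
\begin{aligned}
1-f(v)&=\tfrac12-\tfrac{s(v)}{2d(v)} &&\text{if $u$ and $v$ are adjacent,}\\
1-f(v)+\tfrac1{d(v)}&=\tfrac12-\tfrac{s(v)-2}{2d(v)} &&\text{otherwise.}
\end{aligned}
\end{equation}

\paragraph{Related Work.}
Games with monotone utilities were introduced by Chauhan et al.~\cite{CLM18} and developed by Echzell et al.~\cite{E19} and Agarwal et al.~\cite{A21}. Agarwal et al.\ showed that equilibria can fail to exist on trees, and that deciding existence is NP-hard if some agents are \emph{stubborn}, i.e., tied to fixed nodes. Kreisel et al.~\cite{KBFN24} removed the need for stubborn agents, both for swaps and for jumps. These results concern agents who maximize their fraction of same-type neighbors.

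The closest work is that of Bil\`o et al.~\cite{BBLM22}. For $\Lambda\le\frac12$ they prove that swap dynamics converge if all degrees differ by at most one. They also prove that a profile in which one color occupies an independent set is an SE if $\Lambda\le\frac12$ and $1/d(v)\le\Lambda$ for all $v$. Hence, for $\Lambda=\frac12$, every game on a bipartite graph has an SE. For this peak they give an improving response cycle on an irregular graph, but that game has an SE too. For the jump game, Friedrich et al.~\cite{FLMS23} prove that it is NP-hard to decide whether improving moves can lead from a given profile to an equilibrium. They also note that deciding existence is NP-hard in the presence of stubborn agents.

Stubborn agents are likewise used in the hardness proof of Narayanan et al.~\cite{NSV25} for diversity-seeking jump games. In the network allocation games of Deligkas et al.~\cite{DESV26}, where utilities depend only on the number of neighbors, swap-stable allocations always exist.

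We use several earlier ideas. Combining a hard problem with a gadget that has no stable state is the approach of~\cite{A21,KBFN24}. The equilibria in our first reduction are independent sets, as in~\cite{BBLM22}. Passing colors along by majority constraints is familiar from reductions for local Max-Cut~\cite{SY91}. Finally, our switch gadget is based on complete tripartite graphs with distinct odd part sizes, which Ji et al.~\cite{JMYY17} used to refute a conjecture of Bollob\'as and Scott on bisections.

\paragraph{Our Contribution.}
Our main result, Theorem~\ref{thm:main}, states that for every fixed $\Lambda\in(0,1)$ it is NP-hard to decide whether $(G,b,\Lambda)$ has an SE. The problem is NP-complete if $\Lambda$ is rational. In particular, no peak guarantees stability on all graphs (Corollary~\ref{cor:nonexistence}). This answers the question of Bil\`o et al.\ and proves the swap part of the conjecture of Friedrich et al. The jump game is not treated in this paper.

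For $\Lambda\ne\frac12$ we construct a \emph{trap}. This is a fixed graph in which every coloring has a segregated leaf or a profitable swap. It leads to a short reduction from \textsc{Independent Set}. The same reduction gives W[1]-hardness in $b$, and hardness for $\gamma$-approximate equilibria with a constant $\gamma>1$ that depends on $p$ (Theorem~\ref{thm:not-half}).

For $\Lambda=\frac12$ no trap exists, and instability has to come from the prescribed number of blue agents. Our main tool here is a forcing lemma (Lemma~\ref{lem:forcing}). It provides a graph $F$ with the following property: if an SE avoids the single surplus value $2$ on $F$, then $F$ contains equally many agents of both colors, and crowded nodes are excluded throughout the instance for a whole range of degrees. With this tool we reduce from \textsc{Max-Cut} to balanced games (Theorem~\ref{thm:half}).

\section{Structure of Equilibria}

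In this section we develop the two gadgets that restrict the equilibria of a game. Neither relies on any node having a prescribed color.

\subsection{A Trap for $\Lambda\neq\frac12$}

Fix $\Lambda\ne\frac12$. Let $\eta=|\Lambda-\frac12|$ and $L=\lceil1/\eta\rceil\ge3$. Let $\varepsilon=1$ if $\Lambda<\frac12$, and $\varepsilon=-1$ otherwise. On the interval $J=[\frac12-\eta,\frac12+\eta]$, the function $p$ is strictly decreasing if $\varepsilon=1$ and strictly increasing if $\varepsilon=-1$. Note that $\frac12\pm\frac{s(v)}{2d(v)}\in J$ whenever $|s(v)|\le3$ and $d(v)\ge2L$.

We start by observing that a node cannot be slightly on the wrong side of $\frac12$ if it has a leaf to swap with.

\begin{lemma}\label{lem:leaf}
Let $v$ be a node with $d(v)\ge2L$ and $\varepsilon s(v)\in\{1,3\}$ that is adjacent to a leaf of the other color. Then $v$ and this leaf have a profitable swap.
\end{lemma}
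\begin{proof}
By~\eqref{eq:swap}, the fraction of the agent on $v$ changes from $\frac12+\frac{s(v)}{2d(v)}$ to $\frac12$. The fraction of the agent on the leaf changes from $\frac12$ to $\frac12-\frac{s(v)}{2d(v)}$. All these values lie in $J$, and both changes have sign $-\varepsilon$. Hence both agents gain.
\end{proof}

With this lemma we can turn a monochromatic set of nodes into a source of both colors. The pigeonhole principle supplies the monochromatic set.

\begin{definition}\label{def:trap}
Let $g=3L+5$. The \emph{trap} $T$ has an independent set $B$ of $2g-1$ nodes, its \emph{base}. For every set $X\subseteq B$ of size $g$ it has a separate gadget, built as follows.

An \emph{inverter} is a node that is adjacent to $L$ nodes of $X$, to $L+1-2\varepsilon$ leaves, and to one further node, its \emph{target}. A node has \emph{inputs $(i,j)$} if it is adjacent to $i$ nodes of $X$ and is the target of $j$ inverters.
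\begin{itemize}
\item If $\Lambda>\frac12$, the gadget has one node $v$ with two leaves and inputs $(L,L)$.
\item If $\Lambda<\frac12$, the gadget has a node $v_+$ with one leaf and inputs $(3L+5,3L+3)$, a node $v_-$ with one leaf and inputs $(3L+3,3L+5)$, and a node $\tau$ with inputs $(L,L)$ that is adjacent to $v_+$ and $v_-$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:trap}
Let $G$ contain $T$ as an induced subgraph such that only base nodes have neighbors outside $T$. In every coloring of $G$, some leaf in $T$ is segregated, or two adjacent nodes of $T\setminus B$ have a profitable swap.
\end{lemma}
\begin{proof}
Assume that neither is the case. Then every leaf in $T$ has the color opposite to its neighbor. Choose a set $X\subseteq B$ of size $g$ whose nodes all have the same color $\chi$, and consider its gadget.

An inverter $y$ has $d(y)\ge2L+1$. If it had color $\chi$, its surplus would be
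\[
1+L-(L+1-2\varepsilon)\pm1=2\varepsilon\pm1,
\]
contradicting Lemma~\ref{lem:leaf}. So all inverters have color $-\chi$, and inputs $(i,j)$ have color sum $(i-j)\chi$.

If $\Lambda>\frac12$, then $s(v)=1-2=-1$ and $d(v)=2L+3$, which contradicts Lemma~\ref{lem:leaf}.

Now let $\Lambda<\frac12$. If $v_+$ had color $\chi$, its surplus would be $2\pm1$, again contradicting Lemma~\ref{lem:leaf}. So $v_+$ has color $-\chi$. In the same way, $v_-$ has color $\chi$. It follows that $s(\tau)=1$. Let $v$ be the node in $\{v_+,v_-\}$ whose color differs from that of $\tau$. Then $s(v)=-3$. Since $d(v)=6L+11$ and $d(\tau)=2L+3$, we have $3/d(v)<1/d(\tau)$. If $\tau$ and $v$ swap, the fractions of the two agents change as follows:
\[
\tfrac12+\tfrac1{2d(\tau)}\ \longrightarrow\ \tfrac12+\tfrac3{2d(v)},
\qquad
\tfrac12-\tfrac3{2d(v)}\ \longrightarrow\ \tfrac12-\tfrac1{2d(\tau)}.
\]
Both fractions decrease and stay in $J$. Hence the swap is profitable, a contradiction.
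\end{proof}

\subsection{A Forcing Lemma for $\Lambda=\frac12$}

Throughout this subsection, $\Lambda=\frac12$. The utility at a node $v$ is then strictly decreasing in $|s(v)|/d(v)$, which gives the following description of the profitable swaps.

\begin{lemma}\label{lem:criterion}
Every profitable swap involves a crowded node. A crowded node $u$ and a node $v$ of the other color have a profitable swap if and only if they are not adjacent and
\begin{equation}\label{eq:criterion}
\frac{s(u)-2}{d(u)}<\frac{|s(v)|}{d(v)}
\qquad\text{and}\qquad
\frac{|s(v)-2|}{d(v)}<\frac{s(u)}{d(u)}.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:swap}, adjacent agents just exchange their utilities, so they cannot both gain. Agents on non-adjacent nodes $u,v$ both gain if and only if $|s(u)-2|/d(u)<|s(v)|/d(v)$ and $|s(v)-2|/d(v)<|s(u)|/d(u)$. If neither node is crowded, then $|s-2|\ge|s|$ holds at both, and the two inequalities contradict each other. For a crowded node $u$ they are exactly~\eqref{eq:criterion}.
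\end{proof}

There is no analogue of Lemma~\ref{lem:trap} for this peak. Indeed, color a maximal independent set of a connected graph blue and all other nodes red. Then no node is segregated. Moreover, a red agent moving to a non-adjacent blue node would get utility $0$, so no swap is profitable.

We therefore use~\eqref{eq:criterion} in a different way. A single node $v$ with suitable values $s(v)$ and $d(v)$ rules out certain crowded nodes of the other color anywhere in the graph. The next lemma provides such nodes in both colors for many combinations of surplus and degree. It is essential for the reduction that they do not disturb the balance between the colors.

\begin{lemma}[Forcing lemma]\label{lem:forcing}
For every integer $M\ge40000$ one can construct, in time polynomial in $M$, a connected graph $F$ with two distinguished \emph{link nodes} such that the following holds. Let $G$ contain $F$ as an induced subgraph, where each link node has exactly one neighbor outside $F$ and no other node of $F$ has any. Then $d(v)\le4M$ for all $v\in F$, and:
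\begin{enumerate}
\item[(a)] There is a coloring of $F$ with $\sigma(F)=0$ in which no node of $F$ is crowded, whatever the colors outside $F$ are.
\item[(b)] If $\sigma$ is an SE of a game on $G$ and $s(v)\ne2$ for all $v\in F$, then $\sigma(F)=0$, and no node $u$ of $G$ with $5\le d(u)\le M$ is crowded.
\end{enumerate}
\end{lemma}

The rest of this subsection proves the lemma. We first introduce three building blocks: frames, wires and probes.

A \emph{$(\rho,q)$-frame} is a complete bipartite graph $K_{m,m}$, where $m$ is the smallest odd integer larger than $2\rho+q$. On each side, $\rho$ nodes are \emph{ports}. Only ports have neighbors outside the frame, and each has at most $q$ of them. Thus every frame node satisfies
\begin{equation}\label{eq:frame-degree}
d(v)\le m+q+1\le2\rho+2q+3 .
\end{equation}

\begin{lemma}\label{lem:frame}
A frame has no crowded node if and only if one side is entirely red and the other is entirely blue.
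\end{lemma}
\begin{proof}
If the sides are colored in this way, every frame node has surplus at most $1-m+q\le0$.

Conversely, suppose that no frame node is crowded, and let $A,A'$ be the sides. Since $m$ is odd, $\sigma(A')\ne0$. So all $m-\rho$ nodes of $A$ that are not ports have the color opposite to the sign of $\sigma(A')$. Hence $\sigma(A)$ and $\sigma(A')$ have opposite signs, and $|\sigma(A)|\ge m-2\rho>q$. By symmetry, $|\sigma(A')|>q$. The majority among the neighbors of any frame node is therefore determined by the opposite side, and the claim follows.
\end{proof}

Let $P$ be a pair of ports on the same side of a frame. A \emph{negative wire} from $P$ to a node $y$ is a new node adjacent to $y$ and to both nodes of $P$. A \emph{positive wire} from $P$ to $y$ consists of a new node adjacent to $y$, together with two negative wires from $P$ to this new node. We call $P$ the \emph{source} of the wire. Every wire node has $d=4$, and a wire adds at most two edges to each port of its source. Suppose that both nodes of $P$ have color $\chi$. Then there is exactly one coloring of the wire in which none of its nodes is crowded, and this coloring does not depend on the color of $y$. In it, the neighbor of $y$ has color $-\chi$ for a negative wire and color $\chi$ for a positive wire.

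A \emph{type} is a pair of integers $(i,j)$ with $i\ge5$ and $2\le j\le i$. A node $u$ has this type if $d(u)=i$ and $s(u)=j$. The \emph{$(i,j)$-probe} consists of two nodes $y_+$ and $y_-$, each with $2j-2$ leaves, and of the following wires.
\begin{itemize}
\item There are $2i$ positive wires and $2i-2j+1$ negative wires to $y_+$.
\item There are $2i$ negative wires and $2i-2j+1$ positive wires to $y_-$.
\end{itemize}
A probe has fewer than $8i$ wires, and $d(y_+)=d(y_-)=4i$. The sources of the wires are specified below.

\begin{lemma}\label{lem:probe}
Suppose that all source ports of an $(i,j)$-probe have color $\chi$.
\begin{enumerate}
\item[(a)] The probe has exactly one coloring in which none of its wire nodes is crowded and none of its nodes has surplus $2$. In this coloring, no node of the probe is crowded.
\item[(b)] If the probe has this coloring in an SE, then no node of $G$ has type $(i,j)$.
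\end{enumerate}
\end{lemma}
\begin{proof}
The colors of the wires are determined, and every leaf must be opposite to its neighbor. The wire nodes adjacent to $y_+$ have color sum $(2j-1)\chi$. If $y_+$ had color $\chi$, its surplus would be $1+(2j-1)-(2j-2)=2$. So it has color $-\chi$ and surplus $4-4j<0$. In the same way, $y_-$ has color $\chi$ and surplus $4-4j$. This proves (a).

For (b), let $u$ have type $(i,j)$, and let $y\in\{y_+,y_-\}$ have the other color. All neighbors of $y$ have $d\le4$, so $u$ is not one of them. Moreover,
\[
\frac{|s(y)|}{d(y)}=\frac{j-1}{i}>\frac{j-2}{i}
\qquad\text{and}\qquad
\frac{|s(y)-2|}{d(y)}=\frac{j-1/2}{i}<\frac ji .
\]
By Lemma~\ref{lem:criterion}, the nodes $u$ and $y$ have a profitable swap.
\end{proof}

We can now assemble $F$. It has three kinds of blocks. The first makes the wires work, the second excludes crowded nodes up to a constant degree, and the third raises this degree step by step.

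\begin{definition}\label{def:F}
Each block of $F$ has its own frame. One port on each side of this frame is a \emph{link port}, and the other ports are \emph{working ports}.
\begin{itemize}
\item The \emph{starting block} has an $(8,820)$-frame, and hence seven working ports per side.

For every set $X$ of four working ports on the first side and every set $X'$ of four working ports on the second side, there is a triangle $x,y,y'$. The node $x$ has one leaf. The node $y$ has three leaves and is adjacent to all of $X$. The node $y'$ has three leaves and is adjacent to all of $X'$.

For every set $X$ of four working ports on either side, there is an \emph{echo}. It consists of a node $e$ with three leaves that is adjacent to one node of $X$, and of five negative wires from a pair in $X$ to $e$.

\item For every type $(i,j)$ with $i<600$ there is a \emph{small block} with a $(4,32i)$-frame. On each side, each of the three pairs of working ports is the source of all wires of its own $(i,j)$-probe.

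\item For every type $(i,j)$ with $600\le i\le M$ there is a \emph{large block} with a $(129,2\lceil i/8\rceil)$-frame. On each side, the working ports are divided into $64$ pairs, and there is one $(i,j)$-probe whose wires are distributed evenly among these pairs.
\end{itemize}
The blocks are arranged in a row, and consecutive blocks are joined by an edge between link ports, using each link port at most once. The two unused link ports are the link nodes of $F$.
\end{definition}

The bounds $q$ in this definition are respected. In the starting block, a working port belongs to $20$ of the $35$ four-element sets on its side, so it has at most $20\cdot35+20\cdot6=820$ outside neighbors. In a small block, it is a source port for fewer than $16i$ wires. In a large block, it is a source port for at most $\lceil i/8\rceil$ wires. By~\eqref{eq:frame-degree}, frame nodes of the starting block and of the small blocks have $d(v)<40000$. Frame nodes of the large block for $(i,j)$ satisfy
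\begin{equation}\label{eq:large}
d(v)\le \tfrac i2+265<i .
\end{equation}
So all frame nodes have $5\le d(v)\le M$, and all nodes of $F$ have $d(v)\le4M$. The graph $F$ is connected and has $O(M^3)$ nodes.

\begin{proof}[Proof of Lemma~\ref{lem:forcing}]
We start with (b). Since no node of $F$ has surplus $2$, every leaf in $F$ is opposite to its neighbor.

\emph{Step 1: no wire node is crowded.}
Consider any node $v$ with $d(v)=10$ and $s(v)=-6$. A segregated node $u$ of the other color with $d(u)=4$ is not adjacent to $v$. The pair satisfies~\eqref{eq:criterion}, because $\frac24<\frac6{10}$ and $\frac8{10}<1$. So no such node $u$ exists. It suffices to find a node $v$ of this kind in each color, since a crowded wire node has surplus $2$ or is segregated.

Each side of the starting block has four working ports of the same color. Let $X,X'$ be two such sets and let $x,y,y'$ be their triangle. The triangle is not monochromatic, as otherwise $s(x)=2$. So $y$ or $y'$ has the majority color of the triangle. By symmetry, assume that $y$ does, and let $\chi$ be the color of $X$. The two triangle neighbors of $y$ have different colors. If $y$ had color $\chi$, its surplus would thus be $1+4-3=2$. Hence $y$ has color $-\chi$, with $s(y)=-6$ and $d(y)=10$.

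Consequently, no node with $d=4$ and color $\chi$ is segregated. A wire node in the echo of $X$ that had color $\chi$ would be segregated or have surplus $2$. So the five wire nodes have color $-\chi$. If $e$ had color $-\chi$, its surplus would be $1+5-1-3=2$. Hence $e$ has color $\chi$, with $s(e)=-6$ and $d(e)=10$. This completes Step~1.

\emph{Step 2: no node $u$ of $G$ with $5\le d(u)\le M$ is crowded.}
We show by induction on $i$ that no node has type $(i,j)$. If $i<600$, then two of the three working ports on a side of the small block for $(i,j)$ have the same color, and Lemma~\ref{lem:probe} applies to their probe. If $i\ge600$, then by~\eqref{eq:large} and the induction hypothesis no node in the frame of the large block for $(i,j)$ is crowded. By Lemma~\ref{lem:frame}, its sides are monochromatic, and Lemma~\ref{lem:probe} applies again.

\emph{Step 3: $\sigma(F)=0$.}
By Step~2 and Lemma~\ref{lem:frame}, every frame has one red side and one blue side, so its color sum is $0$. The coloring of a probe or an echo is now determined by the color $\chi$ of its side, and its color sum is a fixed multiple of $\chi$. Both sides of a frame carry equally many of these gadgets, so their sums cancel.

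It remains to consider a triangle, whose sets $X,X'$ now have colors $\chi,-\chi$. As in Step~1, we may assume that $y$ has the majority color of the triangle, and this color is $-\chi$. If $y'$ had color $-\chi$ too, it would be in the majority and have the color of $X'$, which gives $s(y')=2$. So $y$ and $y'$ have different colors, and so do their leaves. The node $x$ cancels with its leaf. Thus $\sigma(F)=0$.

For (a), give every frame one red side and one blue side. Color the probes as in Lemma~\ref{lem:probe}. In an echo on a side of color $\chi$, give the wire nodes color $-\chi$ and $e$ color $\chi$. In a triangle, color $y$ opposite to $X$, color $y'$ opposite to $X'$, and color $x$ arbitrarily. Every leaf gets the color opposite to its neighbor. Then $\sigma(F)=0$ as in Step~3. We have $s(x)=0$ and $s(e),s(y),s(y')\le-6$. Leaves and wire nodes are not crowded, and the remaining nodes are not crowded by Lemmas~\ref{lem:frame} and~\ref{lem:probe}.
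\end{proof}

\section{Computational Complexity}

We now turn both gadgets into reductions. The peak is fixed, and the input consists of $G$ and $b$.

\subsection{Hardness for $\Lambda\neq\frac12$}

We reduce from \textsc{Independent Set}: given a graph $H$ and an integer $1\le\kappa\le|V(H)|$, decide whether the independence number $\alpha(H)$ is at least $\kappa$. This problem is NP-complete~\cite{Karp72} and W[1]-hard with respect to $\kappa$~\cite{DF95}.

\begin{definition}\label{def:red1}
Let $t$ be the number of nodes of the trap $T$, and let $\delta=\frac12\min\{\Lambda,1-\Lambda\}$. Let $H'$ consist of $t+1$ disjoint copies of $H$, and set $b=(t+1)\kappa$. The graph $G$ consists of $H'$, a clique $K$ with $\lceil1/\delta\rceil\, b$ nodes, and $T$. Every node of $K$ is adjacent to every node of $H'$. One node of $K$ is also adjacent to all base nodes of $T$.
\end{definition}

The graph $G$ is connected, and $|K|\ge4b$. Both $t$ and $\delta$ depend only on $\Lambda$.

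\begin{theorem}\label{thm:not-half}
For every fixed $\Lambda\in(0,1)\setminus\{\frac12\}$, deciding whether $(G,b,\Lambda)$ has an SE is NP-hard, and W[1]-hard with respect to $b$. Moreover, for every utility function $p$ with peak $\Lambda$ there is a constant $\gamma>1$ such that it is NP-hard to distinguish games with an SE from games without a $\gamma$-approximate SE.
\end{theorem}
\begin{proof}
Consider the game from Definition~\ref{def:red1}, and let $W=V(H')\cup K$. In every profile, the fraction of blue nodes in the closed neighborhood of a node in $W$ is at most $b/|K|\le\delta$. By the definition of $p$, every agent on $W$ thus has utility at most $p(\Lambda/2)$. We also have $p(\Lambda/2)<p(\frac12)$. This is immediate for $\Lambda>\frac12$, and for $\Lambda<\frac12$ it follows from $p(\frac12)=p\big(\frac{\Lambda}{2(1-\Lambda)}\big)$.

Suppose that $\alpha(H)\ge\kappa$. Place the blue agents on an independent set of $H'$. Let $v$ be blue and $u$ be red. If they are not adjacent, the red agent would be segregated on $v$ and cannot gain. If they are adjacent, then $u\in W$. Let $a=1-f(u)$. A swap changes the fraction of the blue agent from $1/d(v)$ to $a$, and the fraction of the red agent from $1-a$ to $1-1/d(v)$. Both $a$ and $1/d(v)$ are at most $\delta$. So the blue agent gains only if $a>1/d(v)$, and the red agent gains only if $a<1/d(v)$. Hence the profile is an SE.

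Now suppose that $\alpha(H)<\kappa$, and consider any profile. The independence number of $G[W]$ is $\alpha(H')\le(t+1)(\kappa-1)<b-t$. At least $b-t$ blue agents are on $W$, so $W$ contains a blue node that is not lonely. The clique $K$ contains a red node that is not lonely.

By Lemma~\ref{lem:trap}, there is a profitable swap inside $T\setminus B$ or a segregated leaf $u\in T$. In the second case, let $v\in W$ be a node of the other color that is not lonely. It is not adjacent to $u$. By~\eqref{eq:swap}, the agent moving from $u$ to $v$ obtains a fraction in $(0,1)$, so her utility rises from $0$ to a positive value. The utility of the agent moving from $v$ to $u$ rises from at most $p(\Lambda/2)$ to $p(\frac12)$. So the profile is not an SE.

The reduction takes polynomial time and $b=(t+1)\kappa$, which proves the first two claims. For the last claim, note that the degrees of the nodes in $T\setminus B$ depend only on $\Lambda$. So only finitely many ratios of utilities occur in the swaps found in the proof of Lemma~\ref{lem:trap}, and all of them exceed $1$. Any $\gamma>1$ that is smaller than these ratios and smaller than $p(\frac12)/p(\Lambda/2)$ has the required property.
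\end{proof}

\subsection{Hardness for $\Lambda=\frac12$}

We reduce from the NP-complete problem \textsc{Max-Cut}~\cite{GJS76}: given a graph $H$ with $\mu$ edges and an integer $1\le\kappa\le\mu$, decide whether $H$ has a cut with at least $\kappa$ edges. We may assume that $H$ has no isolated nodes.

The idea is as follows. A node $w$, say red, has four leaves. All other parts of the graph except for a large clique $Q$ are forced to have color sum zero. Since the game is balanced, $Q$ then has three more red than blue nodes, so its red nodes are crowded. To keep $w$ from being crowded, one of its other neighbors, called $z$, must be blue. This node has a profitable swap with the red nodes of $Q$ unless its neighborhood encodes a large cut.

The degree of $z$ has to exceed the size of $Q$. The many neighbors of $z$ must not be able to absorb the excess of red agents, so we give each of them exactly one leaf. If a node $v$ has exactly one leaf and this leaf is not segregated, then
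\begin{equation}\label{eq:phi}
s(v)=\sigma(v)\,\varphi(v),
\end{equation}
where $\varphi(v)$ is the color sum of the other neighbors of $v$. If, in addition, $v$ is not crowded and $|\varphi(v)|\ge2$, then the color of $v$ is opposite to the sign of $\varphi(v)$.

\begin{definition}
A \emph{switch} with $k$ ports is a complete tripartite graph with parts $P_1,P_2,P_3$ of sizes $2k+3$, $2k+5$ and $2k+9$, with one leaf attached to each node. Its \emph{ports} are $k$ nodes of $P_1$. Every port has exactly one neighbor outside the switch, and no other node has any.
\end{definition}

\begin{lemma}\label{lem:switch}
If no node of a switch is crowded, then all nodes of $P_1$ have the same color. Conversely, for each color $\chi$ the switch has a coloring in which $P_1$ has color $\chi$ and no node of the switch is crowded, whatever the colors outside are.
\end{lemma}
\begin{proof}
Suppose that no node is crowded. In particular, no leaf is segregated. Let $a_h=\sigma(P_h)$ for $h=1,2,3$. These numbers are odd. The nodes of $P_2$ have $\varphi=a_1+a_3$, which is even. So $P_2$ is monochromatic unless $a_3=-a_1$. Likewise, $P_3$ is monochromatic unless $a_2=-a_1$.

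We claim that $|a_2+a_3|\ge4$. This is clear if $P_2$ and $P_3$ are both monochromatic. If one of them is not, then the other has color sum $-a_1$. As it is larger than $P_1$, it is not monochromatic either. Hence $a_2=a_3=-a_1$. The $k+3$ nodes of $P_1$ that are not ports then have $\varphi=-2a_1\neq0$, so they share one color. This gives $|a_1|\ge3$, which proves the claim.

Thus every node of $P_1$ has $|\varphi|\ge3$, and $\varphi$ has the sign of $a_2+a_3$. So $P_1$ is monochromatic.

For the converse, give $P_1$ and $P_2$ color $\chi$, give $P_3$ color $-\chi$, and color every leaf opposite to its neighbor. By~\eqref{eq:phi}, all nodes in $P_1\cup P_2\cup P_3$ have surplus at most $-3$.
\end{proof}

We call the color of $P_1$ the \emph{color of the switch}. Next, we describe the whole instance.

\begin{definition}\label{def:red2}
Let $M=\max\{40000,\,56\mu+17\}$, and let $F$ be the graph from Lemma~\ref{lem:forcing}. Let $D$ be the smallest integer with $D>2M(|F|+5)$ and $D\equiv3+2\kappa\pmod4$. Set
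\[
\lambda=2\mu+3,\qquad R=3\lambda-3-2\kappa,\qquad
\ell=\frac{\lambda(D-3)+2\kappa}{4}-\mu .
\]
Both $D$ and $\lambda$ are odd, and $R$ and $\ell$ are positive integers. Let $H^+$ be obtained from $H$ by adding $\ell$ new nodes, each with a loop.

A \emph{counter} consists of the following parts.
\begin{itemize}
\item There is a node $z$ with one leaf.
\item There is an \emph{offset switch} with $R$ ports, all of which are adjacent to $z$.
\item For every node of $H^+$ there is a switch. It has seven ports for each incident edge, where a loop counts twice.
\item For every edge of $H^+$ there are two \emph{edge nodes}. Each has one leaf and is adjacent to $z$. At each end of the edge, three of the seven ports are adjacent to the first edge node, three to the second edge node, and one to $z$.
\end{itemize}
The graph $G$ consists of $F$, a clique $Q$ with $D$ nodes, five counters $Z_1,\dots,Z_5$, and a node $w$ with four leaves. The node $w$ is adjacent to the nodes $z_1,\dots,z_5$, which are the nodes $z$ of the five counters. One link node of $F$ is adjacent to a node $q_0\in Q$. The other is adjacent to an additional port of the offset switch in $Z_1$. Finally, $b=n/2$.
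\end{definition}

The graph $G$ is connected and can be built in polynomial time. Each counter is partitioned into pairs consisting of a leaf and its neighbor. By Lemma~\ref{lem:forcing}(a), $|F|$ is even. Since $D$ is odd, $n$ is even. By the choice of $\ell$,
\[
d(z_h)=3+R+4(\mu+\ell)=\lambda D\qquad\text{for } h=1,\dots,5.
\]
A switch has $k\le14\mu$ ports, so its non-leaf nodes have $5\le d\le4k+17\le M$. Edge nodes have $d=9$, and $d(w)=10$. In particular, every node outside $Q\cup\{z_1,\dots,z_5\}$ has $d\le4M$.

We first show that all equilibria have the intended form.

\begin{lemma}\label{lem:form}
Let $\sigma$ be an SE of $(G,n/2,\frac12)$ in which $w$ is red. Then no leaf is segregated, no node $u$ with $5\le d(u)\le M$ is crowded, $\sigma(Q)=3$, and some $z_h$ is blue.
\end{lemma}
\begin{proof}
Suppose that some leaf $u$ is segregated. This part of the argument does not use the color of $w$, and the game is balanced, so we may assume that $u$ is red. No blue node is adjacent to $u$. Since $s(u)=d(u)=2$, condition~\eqref{eq:criterion} holds for every blue node $v$ that has $s(v)\ne0$ and is not lonely. So there is no such node.

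In particular, no blue leaf is segregated, and hence $\sigma(Z_h)\ge0$ for all $h$. Moreover, the nodes of $Q\setminus\{q_0\}$ have $d=D$, which is odd, so their surplus is not $0$. Therefore $Q$ contains at most one blue node. Altogether, $\sigma(V)\ge(D-2)-|F|-5>0$, which is impossible in a balanced game.

So no leaf is segregated. Then $\sigma(Z_h)=0$ for all $h$, and $w$ together with its leaves has color sum $-3$. From $\sigma(V)=0$ we get
\begin{equation}\label{eq:count}
\sigma(Q)=3-\sigma(F).
\end{equation}
Thus $|\sigma(Q)|\le|F|+3$, and $Q\setminus\{q_0\}$ contains nodes of both colors. Each node $v\in Q\setminus\{q_0\}$ has no neighbor outside $Q$ and satisfies
\[
|s(v)|\ge1\qquad\text{and}\qquad\frac{|s(v)-2|}{d(v)}\le\frac{|F|+5}{D}<\frac{2}{4M}.
\]
By Lemma~\ref{lem:criterion}, no node $u\notin Q$ with $d(u)\le4M$ has surplus $2$.

Hence Lemma~\ref{lem:forcing}(b) applies. It excludes crowded nodes with $5\le d\le M$, and it gives $\sigma(F)=0$. By~\eqref{eq:count}, we have $\sigma(Q)=3$. Finally, if all five nodes $z_h$ were red, then $s(w)=1+5-4=2$, which we have excluded.
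\end{proof}

\begin{theorem}\label{thm:half}
It is NP-hard to decide whether a balanced game $(G,n/2,\frac12)$ has an SE.
\end{theorem}
\begin{proof}
We show that the game from Definition~\ref{def:red2} has an SE if and only if $H$ has a cut with at least $\kappa$ edges.

Let $\sigma$ be an SE. Exchanging the two colors if necessary, we may assume that $w$ is red. By Lemma~\ref{lem:form}, some node $z=z_h$ is blue, and no switch node or edge node is crowded. By Lemma~\ref{lem:switch}, every switch in $Z_h$ has a color. These colors define a cut of $H$. Let $C$ be its number of edges.

Every edge of $H^+$ gives $z$ four neighbors, namely two ports and two edge nodes. Suppose that both ends of the edge have the same color $\chi$, as is the case for every loop. Then the edge nodes have $\varphi=6\chi-1$, so they have color $-\chi$, and the four neighbors have color sum $0$. For a cut edge, the two ports cancel, and the four neighbors have color sum $-2$, $0$ or $2$. Taking $w$ and the offset switch into account, \eqref{eq:phi} yields
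\[
s(z)=-(1\pm R+\xi)\qquad\text{with}\qquad|\xi|\le2C\le 2\mu .
\]
It follows that
\[
|s(z)|\ge R-1-2\mu=4\mu+5-2\kappa>\lambda
\qquad\text{and}\qquad
|s(z)-2|\le R+3+2C=3\lambda+2(C-\kappa).
\]
Let $u$ be a red node in $Q\setminus\{q_0\}$. It has $s(u)=3$ and $d(u)=D$, and it is not adjacent to $z$. Since $d(z)=\lambda D$, the first inequality in~\eqref{eq:criterion} holds for $u$ and $z$. If $C<\kappa$, the second one holds as well, and $\sigma$ is not an SE. Hence $C\ge\kappa$.

Conversely, suppose that $H$ has a cut with $C\ge\kappa$ edges. We define a profile as follows.
\begin{itemize}
\item Color $F$ as in Lemma~\ref{lem:forcing}(a), and color $Q$ such that $\sigma(Q)=3$ and $q_0$ is blue.
\item Color $w$ red and all nodes $z_h$ blue.
\item Color all switches as in Lemma~\ref{lem:switch}. The switches for the nodes of $H$ get the colors given by the cut. All other switches are red.
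\item The edge nodes of a cut edge are red. The edge nodes of any other edge get the color opposite to its ends.
\item Every leaf gets the color opposite to its neighbor.
\end{itemize}
This profile is balanced. Edge nodes of cut edges have surplus $-1$, and the other edge nodes have surplus at most $-5$. Further, $s(w)=-8$ and $s(z_h)=-(1+R+2C)$, and the blue nodes of $Q$ have negative surplus. Thus the only crowded nodes are the red nodes of $Q$, which have $s=3$ and $d=D$.

By Lemma~\ref{lem:criterion}, a profitable swap would require a blue node $v\notin Q$ with $|s(v)-2|/d(v)<3/D$. For $v=z_h$ we have $|s(v)-2|=R+3+2C\ge3\lambda$ and $d(v)=\lambda D$, so this inequality fails. Any other node $v\notin Q$ has $|s(v)-2|\ge1$ and $d(v)\le4M<D/3$, so it fails as well. Hence the profile is an SE.
\end{proof}

\subsection{Hardness for Arbitrary $\Lambda\in(0,1)$}

Combining both reductions gives the main result.

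\begin{theorem}\label{thm:main}
For every fixed peak $\Lambda\in(0,1)$, it is NP-hard to decide whether a Single-Peaked Swap Schelling Game $(G,b,\Lambda)$ has an SE. If $\Lambda$ is rational, the problem is NP-complete.
\end{theorem}
\begin{proof}
Hardness follows from Theorems~\ref{thm:not-half} and~\ref{thm:half}. The value $p(x)$ is strictly increasing in $\min\{\frac x\Lambda,\frac{1-x}{1-\Lambda}\}$. So for rational $\Lambda$ one can test all pairs of nodes of a given profile for a profitable swap in polynomial time.
\end{proof}

Both reductions are explicit, so they also provide concrete games without equilibria.

\begin{corollary}\label{cor:nonexistence}
For every $\Lambda\in(0,1)$, and in particular for tolerant agents, there is a game $(G,b,\Lambda)$ without an SE. For $\Lambda=\frac12$ there is a balanced such game.
\end{corollary}
\begin{proof}
For $\Lambda\ne\frac12$, apply Definition~\ref{def:red1} to a single edge with $\kappa=2$. For $\Lambda=\frac12$, apply Definition~\ref{def:red2} to a triangle with $\kappa=3$.
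\end{proof}

\section{Discussion and Future Work}

Tolerance guarantees stability on almost regular graphs~\cite{BBLM22}. We have shown that on general graphs no choice of the peak does. Unless $\mathrm{P}=\mathrm{NP}$, the games that admit an equilibrium have no characterization that can be checked in polynomial time, for any peak.

\subsection{Comparison of the Two Regimes}

The instability has different causes in the two cases. For $\Lambda\ne\frac12$ it is local: unless one of its leaves is segregated, the trap contains two neighbors who want to swap, regardless of the number of blue agents. For $\Lambda=\frac12$, neighbors never want to swap, and every connected graph with at least two nodes has an SE for some value of $b$. The obstruction there depends on the exact number of blue agents and on swaps between non-adjacent nodes of different degrees. This is why the forcing lemma has to control the color sum of its gadget exactly.

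\subsection{Directions for Future Work}

Our instances use leaves and nodes of unbounded degree. It would be interesting to know whether the problem remains hard on graphs of bounded degree, on planar graphs, or on graphs without leaves. For $\Lambda\le\frac12$, equilibria exist if the degrees differ by at most one, and the smallest difference that permits a counterexample is unknown. We made no attempt to keep the counterexamples small, and the one for $\Lambda=\frac12$ is very large.

Some of our refinements hold in only one of the two regimes. We prove hardness for balanced games only for $\Lambda=\frac12$, and we prove W[1]-hardness and hardness for approximate equilibria only for $\Lambda\ne\frac12$. Finally, it is natural to ask for the smallest factor $\gamma$ such that $\gamma$-approximate equilibria always exist when $p$ is linear on both sides of the peak.

\end{document}
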